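\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Recurrence Costs Nothing: Exactly Optimal Initialization Schemes for State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state space model (SSM) summarizes the past in $m$ numbers that are updated by a fixed linear recurrence. Principal component analysis (PCA) has no such restriction. We prove that for every stationary input, and every family of linear tasks whose weight does not increase with the lag, the optimal worst-case error of an $m$-state diagonal SSM with a trained read-out equals that of PCA with $m$ components. No $m$ features, linear or not, do better. For scalar inputs with a regular spectral density, we then: (1) identify the optimal eigenvalues as the zeros of a power series built from the first principal component that PCA discards; (2) derive the frequency-dependent timescale that asymptotically optimal initializations must follow; (3) show that on fixed-length sequences with equally weighted lags and a monotone spectral density, eigenvalues with zero real part are exactly optimal.
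\end{abstract}

\section{Introduction}

A state space model (SSM) layer passes its input through a linear system $h'(t)=Wh(t)+Bx(t)$, discretized with a timescale $\Delta$, and applies a linear read-out to the state. Its performance on long sequences depends strongly on how $W$ and $\Delta$ are initialized. The standard schemes come from the HiPPO framework \citep{hippo,s4d}, which fixes a weight on the past and expands the input in a basis chosen without reference to the data.

\citet{liuli} argued that the initialization should depend on the autocorrelation of the inputs. They bounded the initial output using the autocorrelation matrix, gave evidence that a zero real part helps on fixed-length tasks, and showed that separated imaginary parts improve conditioning. Their analysis does not identify the best initialization, and so leads to the following question.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\textit{\textbf{Given the input autocorrelation and a weight on the past, which $m$-state initialization is best, and how much does it lose against the best $m$ features of any kind?}}}}
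\end{center}
We judge an initialization by its worst error over a family of linear tasks, with the read-out trained for each task. The best unconstrained features are then the leading principal components. One would expect an SSM to fall short of them. On a window of length $L$, PCA chooses a subspace with $m(L-m)$ degrees of freedom, whereas the states of a single-input SSM span a space determined by $m$ eigenvalues. We show that there is no loss at all. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:pca}, we prove that diagonal SSMs match PCA for every state size, every stationary autocorrelation and every summable nonincreasing weight. The monotonicity is necessary. We also give a formula for the optimal eigenvalues.
\item In Section~\ref{sec:time}, we determine how the optimal timescale depends on the memory length and the spectral density. For the Ornstein--Uhlenbeck process we solve the problem in closed form. The solution is a variant of S4D-Lin with a data-dependent real part.
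\item In Section~\ref{sec:zero}, we treat fixed-length sequences. For equally weighted lags and a monotone spectral density, the zero real part proposed by Liu and Li is exactly optimal, and we bound the condition number of the resulting read-out problem.
\end{itemize}

\section{Related Works}

\textbf{Initialization and memory of SSMs.}
The closest result is due to \citet{fob}. They study the recall of one delayed token, prove lower bounds for white and first-order autoregressive inputs, and match the white-noise bound up to constants with a filter resembling S4D-Lin. \citet{cao} studies the design of decay rates, \citet{song} studies the state size needed for algebraically decaying memory, and \citet{fokam} analyze how temporal correlations change the memory of linear recurrent networks. To our knowledge, the exact optimum for general autocorrelations and weights has not been determined before.

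\textbf{Widths and indefinite forms.}
Special cases of our identity are classical in another language. For white inputs it follows from the theory of \citet{aak}. For exponential weights it corresponds to the width problem solved by \citet{fm}, and \citet{wm} discuss the optimality of Laguerre and Kautz filters in terms of widths.

Our main tool is the invariant subspace theorem of Iokhvidov and \citet{fan}. \citet{tv} used it to extend the Adamjan--Arov--Krein theorem from the shift to expanding operators, and our existence step is an instance of their method. The link we add is that, after adding arbitrarily little noise, every stationary process carries an expanding operator whose invariant subspaces of finite codimension correspond to SSMs and their limits. Our root formula is an analogue of the classical count of the zeros of Hankel singular vectors. The fixed-length results use indefinite Toeplitz forms \citep{ik} and quadrature on the circle \citep{jnt}.

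\section{Preliminaries}

\textbf{Inputs.}
We index tokens by their lag, so $x_0\in\R^d$ is the current token and $x_t$ arrived $t$ steps earlier. The input $(x_t)_{t\in\mathbb Z}$ is \emph{stationary}: the autocorrelation $\Sigma_{s,t}=\E[x_sx_t^\top]$ is finite and depends only on $s-t$. When $d=1$, a spectral density is an even function $f\ge0$ with $\Sigma_{s,t}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{i(s-t)\omega}d\omega$.

\textbf{Model.}
A discretized SSM updates its state by $h\leftarrow Ah+Bx$, with $A\in\R^{m\times m}$ and $B\in\R^{m\times d}$. It is \emph{stable} if the eigenvalues $a_j$ of $A$ satisfy $|a_j|<1$. On a stationary stream its state is then
\begin{equation}\label{eq:state}
h=\sum_{t\ge0}A^tBx_t .
\end{equation}
We call the model \emph{diagonal} if $A$ is diagonalizable over $\mathbb C$ with eigenvalues $a_j=e^{\Delta w_j}$. The factors from zero-order hold discretization are absorbed into $B$. We count real states, so a conjugate pair counts as two.

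\textbf{Tasks.}
A memory function $\rho=(\rho_t)_{t\ge0}$ defines the target $y_\rho=\sum_t\rho_t^\top x_t$. A \emph{task family} is given by countably many memory functions $\rho^{(i)}$ with $\sum_i\|\rho^{(i)}\|_1^2<\infty$. We write $y_i=y_{\rho^{(i)}}$. The tasks in the family are the combinations $\sum_i\theta_iy_i$ with $\|\theta\|_2\le1$.

The main example, for $d=1$, is a \emph{memory profile}: a summable weight $g_t\ge0$, with $y_t=\sqrt{g_t}\,x_t$. Its tasks are all memory functions with $\sum_t\rho_t^2/g_t\le1$. The profile plays the role of the HiPPO measure.

A family is \emph{fading} if every bounded sequence $(u_t)$ in $\R^d$ satisfies
\begin{equation}\label{eq:fading}
\sum_i\Big(\sum_{t\ge0}u_t^\top\rho^{(i)}_{t+1}\Big)^2\le\sum_i\Big(\sum_{t\ge0}u_t^\top\rho^{(i)}_{t}\Big)^2 .
\end{equation}
A profile is fading exactly when it is nonincreasing, as sliding windows, exponential weights and power laws are. Other fading families are the tails $\rho^{(i)}_t=\rho^*_{t+i}$, $i\ge0$, of one memory function, and weighted collections of damped sine and cosine pairs with arbitrary frequencies.

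\textbf{Error.}
For a vector $h$ of $m$ square-integrable features, put
\begin{equation}\label{eq:error}
\cE(h)=\sup_{\|\theta\|_2\le1}\ \min_{c\in\R^m}\ \E\Big(\sum_i\theta_iy_i-c^\top h\Big)^2 .
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $K_{ij}=\E[y_iy_j]$, padded with zeros. For a profile, $K_{st}=\sqrt{g_sg_t}\,\Sigma_{s,t}$ is the weighted autocorrelation matrix. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:pca}
\cE(h)\ge\lambda_{m+1},
\end{equation}
with equality for the leading $m$ principal components. This bound also applies to nonlinear features, such as the last hidden layer of a gated network or a transformer.

\section{Main Results}

\subsection{State space models match principal components}\label{sec:pca}

\begin{theorem}\label{thm:main}
For every stationary input in $\R^d$, every fading task family and every $m\ge1$,
\[
\inf\big\{\cE(h):\ h\text{ is the state of a stable diagonal SSM with $m$ states}\big\}=\lambda_{m+1}.
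\]
Conversely, if a memory profile satisfies this identity for scalar white noise and all $m$, then it is nonincreasing.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The input may be non-Gaussian, may have long-range dependence, and need not have a spectral density. In view of \eqref{eq:pca}, gating and depth cannot improve the error \eqref{eq:error} at the same number of features.

The optimal states are usually not the principal components. Many subspaces attain \eqref{eq:pca}, and the proof finds one that can be updated recursively. Stationarity and fading together imply that if a direction can be discarded now, its delayed version can be discarded one step later. A fixed-point theorem then gives a choice that is the same at every step.

From here on $d=1$. The next theorem computes the optimum.

\begin{theorem}\label{thm:roots}
Suppose that the task family is fading and $0<\inf f\le\sup f<\infty$. Then some stable $m$-state SSM has $\cE(h)=\lambda_{m+1}$.

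Suppose also that $\lambda_{m+1}$ is a positive simple eigenvalue of $K$ with eigenvector $v$, and define
\[
U(z)=\sum_{t\ge0}\E\Big[x_t\sum_iv_iy_i\Big]z^t .
\]
Then $U$ has exactly $m$ zeros in the open unit disk, counted with multiplicity. A stable $m$-state SSM is optimal if and only if it is controllable and these zeros are its eigenvalues.
\end{theorem}

The proof is in Appendix~\ref{app:roots}. For a strictly positive profile, the theorem gives a scheme in three steps:
\begin{enumerate}
\item Compute the $(m+1)$-th eigenvector $v$ of the weighted autocorrelation matrix.
\item Find the zeros $a_1,\dots,a_m$ of $\sum_tv_tg_t^{-1/2}z^t$ in the open unit disk.
\item Set $\Delta w_j=\log a_j$.
\end{enumerate}
If some $a_j$ are repeated or equal to zero, diagonal models approach the optimum by perturbing them.

\textbf{Average error and estimation.}
The same initialization also does well under two other criteria.

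\begin{corollary}\label{cor}
Let $h$ be the state of an $m$-state SSM with $\cE(h)=\lambda_{m+1}$.
\begin{enumerate}
\item[(a)] For every $0\le k\le m$,
\[
\sum_i\min_c\E(y_i-c^\top h)^2\le\frac{m+1}{m+1-k}\sum_{j>k}\lambda_j .
\]
\item[(b)] Suppose that the input is centered Gaussian and that we observe $n$ independent examples of one task, with independent $N(0,\sigma^2)$ label noise. Let $m$ be the largest index with $\lambda_m\ge m\sigma^2/n$, and assume $1\le m\le n/2-1$. Then the least squares read-out has expected excess risk at most $2(\lambda_{m+1}+m\sigma^2/n)$. Every estimator has expected excess risk at least $(\lambda_{m+1}+m\sigma^2/n)/16$ on some task.
\end{enumerate}
\end{corollary}

For a profile, the left side in (a) is the weighted mean squared error of reconstructing the past, which is the HiPPO objective. Thus $2k$ states reconstruct the past within a factor two of rank-$k$ PCA. Part (b) says that one frozen SSM layer balances approximation against statistical estimation as well as any method, up to an absolute constant.

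\subsection{Relationship between the timescale and the spectral density}\label{sec:time}

We now let the memory length $L$ grow. Let $f$ be continuous and positive, and let $g:[0,1]\to[0,\infty)$ be continuous and nonincreasing. Use the profile $g_t=g(t/L)$ for $t<L$ and $g_t=0$ for $t\ge L$. Fix an error level $\lambda>0$ such that $\{(s,\omega):g(s)f(\omega)=\lambda\}$ has measure zero, and put
\[
\tau(\omega)=\big|\{s\in[0,1]:g(s)f(\omega)>\lambda\}\big|,\qquad\alpha=\frac1{2\pi}\int_{-\pi}^\pi\tau(\omega)\,d\omega .
\]

\begin{theorem}\label{thm:time}
The least number of states that achieves error at most $\lambda$ is $\alpha L+o(L)$. Every sequence of stable controllable SSMs with $\alpha L+o(L)$ states and error at most $\lambda+o(1)$ satisfies
\[
\frac1L\sum_ja_j^k\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi\tau(\omega)e^{ik\omega}d\omega\qquad(k=0,1,2,\dots).
\]
If $\tau$ vanishes on an interval, then $\frac1L\sum_j\delta_{a_j}$ converges weakly to the measure $\tau(\omega)d\omega/2\pi$ on the unit circle.
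\end{theorem}

The proof is in Appendix~\ref{app:time}. The last hypothesis holds as soon as some band of frequencies is too weak to be worth storing. S4D-Lin, with $w_j=-\frac12+i\pi j$, spaces its discrete frequencies $\pi\Delta$ apart. Matching this spacing to the optimal density gives
\[
\Delta(\omega)=\frac{2}{L\,\tau(\omega)} .
\]
The timescale is therefore of order $1/L$, with a constant that depends on the frequency through the autocorrelation. In this regime, a single equally spaced grid can be asymptotically optimal only if $\tau$ is almost everywhere constant where it is positive. This is the case for a sliding window, and for Ornstein--Uhlenbeck inputs we can solve that case exactly.

\begin{proposition}\label{prop:ou}
Let $\Sigma_{s,t}=\varphi^{|s-t|}$ with $0<\varphi<1$, let $g_t=\mathbf 1_{t<L}$, and let $1\le m<L$. The optimal eigenvalues are the solutions with $|a|<1$ of
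\[
(1-\varphi^2)\,a^{L+1}=(-1)^{m+1}\lambda_{m+1}(1-\varphi a)^2 .
\]
\end{proposition}

Write $a=e^{\Delta w}$ with $\Delta=2/(L+1)$. For fixed $\varphi$, taking arguments and moduli gives
\[
\Im w\in\pi\Big(\mathbb Z+\frac{m+1}2\Big)+\arg(1-\varphi a),\qquad
\Re w=-\frac12\log\frac{f(\arg a)}{\lambda_{m+1}}+O(1/L).
\]
The imaginary parts are those of S4D-Lin up to a bounded shift. The usual real part $-\frac12$ is multiplied by the logarithm of the ratio of signal power to error level.

\subsection{Optimality of zero real part}\label{sec:zero}

We turn to the fixed-length setting of \citet{liuli}. The model sees only $L$ tokens, so its final state is $h=\sum_{t<L}A^tBx_t$, and eigenvalues on the unit circle are allowed. The tasks are all $\rho\in\R^L$ with $\|\rho\|_2\le1$. Hence $\lambda_1\ge\dots\ge\lambda_L$ are the eigenvalues of the $L\times L$ autocorrelation matrix $\Sigma$.

\begin{theorem}\label{thm:zero}
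Let $1\le m<L$ and $\lambda=\lambda_{m+1}$.
\begin{enumerate}
\item[(a)] For every stationary input, some $m$-state SSM with all $|a_j|\le1$ has $\cE(h)=\lambda$.
\item[(b)] Suppose that $f$ is Lipschitz and that $f-\lambda$ changes sign $b\ge1$ times on $(0,\pi)$. Then some diagonal SSM with all $\Re w_j=0$ and at most $m+b$ states has $\cE(h)\le\lambda$. If $b=1$, then $m$ states suffice.
\item[(c)] Suppose that $f(\omega)=\phi(\cos\omega)>0$, where $\phi\in C^1[-1,1]$ and $0<c_1\le|\phi'|\le c_2$. Put $r=c_2/c_1$. If $m\le L/(2r)$, then the model in (b) can be chosen so that the Gram matrix of its $m$ states $\sum_{t<L}a_j^tx_t$ has condition number at most $2r^2\max f/\min f$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:zero}, where the frequencies are obtained as quadrature nodes. The case $b=1$ covers every nonconstant Lipschitz density that is monotone on $[0,\pi]$, including the ``ou'' and ``rbf'' processes of Liu and Li. Under (c), optimal approximation is compatible with a condition number bounded independently of $L$.

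For Ornstein--Uhlenbeck inputs, Proposition~\ref{prop:ou} and Theorem~\ref{thm:zero} concern the same tasks and reach the same error. On a stream, the real parts must be negative in order to forget tokens that have left the window. At fixed length there are no such tokens, and the real parts can be zero.

\textbf{Sharpness.}
The dependence on $b$ is needed. Take $f(\omega)=1+\cos((L-1)\omega)$ with $L\ge3$, and $m=1$. Then $\lambda=1$ and $b=L-1$. We show in Appendix~\ref{app:zero} that a model with zero real part needs at least $m+b-1$ states to reach this error.

\section{Conclusion}

For stationary inputs and fading linear tasks, a linear recurrence summarizes the past as well as any features of the same dimension, in the sense of \eqref{eq:error}. The optimal real parts, imaginary parts and timescale are determined together by the autocorrelation and the weight on the past. These results concern eigenvalues shared by all tasks in a family, and do not describe training them on a single task. We have not determined the exact optimum for the average error or for fixed-length sequences with a nonconstant profile, and we have not bounded the conditioning of the streaming optimum.

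\begin{thebibliography}{99}
\bibitem[Adamjan et~al.(1971)]{aak} V.~M. Adamjan, D.~Z. Arov and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sbornik} 15, 1971.
\bibitem[Cao(2026)]{cao} Y.~Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.
\bibitem[Donoho et~al.(1990)]{dlm} D.~Donoho, R.~Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1990.
\bibitem[Fan(1963)]{fan} K.~Fan. Invariant subspaces of certain linear operators. \emph{Bull. Amer. Math. Soc.} 69, 1963.
\bibitem[Fisher and Micchelli(1985)]{fm} S.~D. Fisher and C.~A. Micchelli. Optimal sampling of holomorphic functions II. \emph{Math. Ann.} 273, 1985.
\bibitem[Fokam et~al.(2026)]{fokam} A.~M. Fokam, F.~S. Akpevwoghene and E.~F. Dawson. How temporal correlations shape memory in linear recurrent neural networks. arXiv:2609.00420, 2026.
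\bibitem[Fran\c{c}ois et~al.(2025)]{fob} A.~Fran\c{c}ois, A.~Orvieto and F.~Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
\bibitem[Gu et~al.(2020)]{hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra and C.~R\'e. HiPPO: Recurrent memory with optimal polynomial projections. \emph{NeurIPS}, 2020.
\bibitem[Gu et~al.(2022)]{s4d} A.~Gu, A.~Gupta, K.~Goel and C.~R\'e. On the parameterization and initialization of diagonal state space models. \emph{NeurIPS}, 2022.
\bibitem[Iokhvidov and Krein(1959)]{ik} I.~S. Iokhvidov and M.~G. Krein. Spectral theory of operators in spaces with an indefinite metric II. \emph{Trudy Moskov. Mat. Obshch.} 8, 1959.
\bibitem[Jones et~al.(1989)]{jnt} W.~B. Jones, O.~Nj{\aa}stad and W.~J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. \emph{Bull. London Math. Soc.} 21, 1989.
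\bibitem[Kac et~al.(1953)]{kms} M.~Kac, W.~L. Murdock and G.~Szeg\H{o}. On the eigen-values of certain Hermitian forms. \emph{J. Rational Mech. Anal.} 2, 1953.
\bibitem[Liu and Li(2024)]{liuli} F.~Liu and Q.~Li. Autocorrelation matters: Understanding the role of initialization schemes for state space models. arXiv:2411.19455, 2024.
\bibitem[Song(2026)]{song} Y.~Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem[Treil and Volberg(1994)]{tv} S.~Treil and A.~Volberg. A fixed point approach to Nehari's problem and its applications. \emph{Oper. Theory Adv. Appl.} 71, 1994.
\bibitem[Wahlberg and M\"akil\"a(1996)]{wm} B.~Wahlberg and P.~M. M\"akil\"a. On approximation of stable linear dynamical systems using Laguerre and Kautz functions. \emph{Automatica} 32, 1996.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

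Random variables carry the $L^2$ inner product. Let $\mathcal K$ be the closed span of the coordinates of all $x_t$, and let $\cH$ be the closed span of those with $t\ge0$. By stationarity, $Zx_t=x_{t+1}$ defines a unitary operator on $\mathcal K$ with $Z\cH\subset\cH$. Define
\[
C\xi=\sum_i\langle\xi,y_i\rangle y_i,\qquad[\xi,\eta]_\lambda=\langle(\lambda-C)\xi,\eta\rangle .
\]
The operator $C$ is positive and of trace class, with the same nonzero eigenvalues as $K$. A subspace is \emph{nonnegative} if $[\xi,\xi]_\lambda\ge0$ on it. We pass to complexifications when needed, with forms linear in the first argument.

\begin{lemma}\label{lem:dual}
Let $P$ be the orthogonal projection onto the span of $h$. Then
\[
\cE(h)=\|(I-P)C(I-P)\|=\sup\{\langle C\xi,\xi\rangle:\xi\perp h,\ \|\xi\|\le1\}\ge\lambda_{m+1}.
\]
If the features lie in $\cH$, the supremum may be restricted to $\xi\in\cH$.
\end{lemma}

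\begin{proof}
Put $Y\theta=\sum_i\theta_iy_i$. Then $\cE(h)=\|(I-P)Y\|^2$ and $YY^*=C$. The inequality is the Courant--Fischer principle. The last claim holds because $C$ vanishes on $\cH^\perp$.
\end{proof}

\begin{lemma}[Iokhvidov--Fan]\label{lem:fix}
Let $C$ be a positive compact operator on a real Hilbert space, and let $\lambda>\lambda_{m+1}(C)$ not be an eigenvalue. Let $T$ be bounded, with $[T\xi,T\xi]_\lambda\ge[\xi,\xi]_\lambda$ for all $\xi$. Then $T$ has a closed nonnegative invariant subspace of codimension at most $m$.
\end{lemma}

\begin{proof}
We recall the classical argument. Split the space into the positive and negative spectral subspaces $\cH_\pm$ of $\lambda-C$, so that $\dim\cH_-\le m$. In an equivalent Hilbert norm the form is $|\xi_+|^2-|\xi_-|^2$. Let $\mathcal B$ be the set of contractions $X:\cH_+\to\cH_-$. It is convex, and it is compact under pointwise convergence. The graph of each $X\in\mathcal B$ is closed, nonnegative and of codimension $\dim\cH_-$.

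Every nonnegative subspace is the graph of a contraction defined on a subspace of $\cH_+$, and that contraction extends to an element of $\mathcal B$. Apply this to the image under $T$ of the graph of $X$. Writing $T$ in blocks, we find that
\[
\Phi(X)=\{X'\in\mathcal B:\ X'(T_{++}+T_{+-}X)=T_{-+}+T_{--}X\}
\]
is nonempty. It is also convex. If a net $X_\nu$ converges pointwise to $X$, then $T_{+-}X_\nu\xi\to T_{+-}X\xi$ in norm. Since the maps $X'$ are uniformly bounded, $\Phi$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $X\in\Phi(X)$, and the graph of this $X$ is invariant.
\end{proof}

Suppose that $d=1$ and $0<\inf f\le\sup f<\infty$. Then $\Sigma$ is bounded and boundedly invertible on $\ell^2(\mathbb N)$. Hence
\begin{equation}\label{eq:iso}
\xi\longmapsto u(z)=\sum_{t\ge0}\E[x_t\xi]z^t
\end{equation}
is an isomorphism from the complexification of $\cH$ onto the Hardy space $H^2$ of the disk. We use it to transfer $[\cdot,\cdot]_\lambda$ to $H^2$. The \emph{polynomial of an SSM} is the monic $q$ of least degree with $q(A)B=0$. It has degree $m$ exactly when the SSM is controllable, and is then the characteristic polynomial of $A$.

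\begin{lemma}\label{lem:scalar}
Let $d=1$ and $0<\inf f\le\sup f<\infty$. The following hold for any task family.
\begin{enumerate}
\item[(a)] A stable SSM has $\cE(h)\le\lambda$ if and only if $qH^2$ is nonnegative for $[\cdot,\cdot]_\lambda$.
\item[(b)] The infimum of $\cE$ over stable $m$-state SSMs is attained.
\item[(c)] If a stable $m$-state SSM has $\cE(h)=\lambda_{m+1}<\lambda_m$, then $\deg q=m$ and $qH^2$ contains the image of $\ker(\lambda_{m+1}-C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:state}, $\E[h\xi]=u(A)B$. This vanishes exactly when $q$ divides $u$. Now use Lemma~\ref{lem:dual}.

(b) Let $\lambda$ be the infimum. Take a minimizing sequence, and multiply its polynomials by powers of $z$ to give them degree $m$. A subsequence converges to a real monic $q$ with roots in the closed disk. By continuity, $qH^2$ is nonnegative for $[\cdot,\cdot]_\lambda$. The factors $z-a$ with $|a|=1$ are outer functions. So the closure of $qH^2$ is $q_0H^2$, where $q_0$ retains only the roots in the open disk. A controllable companion realization of $z^{m-\deg q_0}q_0$ attains the infimum.

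(c) The form at $\lambda_{m+1}$ is negative definite on a subspace of dimension $m$. Every nonnegative subspace therefore has codimension at least $m$, so $\deg q=m$. Adding a vector of $\ker(\lambda_{m+1}-C)$ to $qH^2$ preserves nonnegativity. It cannot lower the codimension, so the vector is already in $qH^2$.
\end{proof}

Write $T_n(\nu)$ for the $n\times n$ Toeplitz matrix with entries $\frac1{2\pi}\int\nu(\omega)e^{i(s-t)\omega}d\omega$.

\begin{lemma}[Szeg\H{o} quadrature]\label{lem:quad}
Let $\nu\ge0$ be bounded and not almost everywhere zero. For each $n\ge2$ and each prescribed node, there is exactly one choice of $n$ distinct nodes $\omega_j$ modulo $2\pi$, including the prescribed one, and weights $\gamma_j>0$, such that $\frac1{2\pi}\int p\,\nu=\sum_j\gamma_jp(\omega_j)$ for all trigonometric polynomials $p$ of degree less than $n$.
\end{lemma}

\begin{proof}
With $e(\omega)=(e^{it\omega})_{t<n}$, the condition reads $T_n(\nu)=\sum_j\gamma_je(\omega_j)e(\omega_j)^*$. Let $\omega_1$ be the prescribed node. Since $T_n(\nu)$ is positive definite, exactly one $\gamma_1$ makes $T_n(\nu)-\gamma_1e(\omega_1)e(\omega_1)^*$ singular. This remainder is a positive semidefinite Toeplitz matrix of rank $n-1$. By the Carath\'eodory--Fej\'er theorem, it has a unique representation with $n-1$ nodes and positive weights. These nodes differ from $\omega_1$ because $T_n(\nu)$ has rank $n$.
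\end{proof}

We also use the trace formula of \citet{kms}. If $g$ and $f_1,\dots,f_n$ are continuous and $G_L=\mathrm{diag}(g(t/L))_{t<L}$, then
\begin{equation}\label{eq:kms}
\frac1L\Tr\prod_{j=1}^nG_LT_L(f_j)\longrightarrow\int_0^1g(s)^nds\cdot\frac1{2\pi}\int_{-\pi}^\pi\prod_{j=1}^nf_j(\omega)\,d\omega .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Lemma~\ref{lem:dual} gives the lower bound. We prove the upper bound in four steps.

\textbf{Step 1: adding noise.}
Add independent white noise of covariance $\epsilon I$ to the input. For a fixed SSM, task and read-out, the error has the form $y_e$ for a summable memory function $e$. The noise increases its mean square by $\epsilon\|e\|_2^2$, so it can only increase $\cE$. It changes $K$ by at most $\epsilon\sum_i\|\rho^{(i)}\|_2^2$ in norm. As $\epsilon$ is arbitrary, it suffices to treat inputs satisfying
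\begin{equation}\label{eq:floor}
\|y_\rho\|^2\ge\epsilon\|\rho\|_2^2\quad\text{for all summable }\rho .
\end{equation}

\textbf{Step 2: an expanding operator.}
By \eqref{eq:floor}, the map $y_\rho\mapsto\rho$ extends to a bounded operator $R:\cH\to\ell^2$. Put $\beta(\eta)=(R\eta)_0\in\R^d$ and
\begin{equation}\label{eq:F}
F\eta=Z^{-1}\big(\eta-\beta(\eta)^\top x_0\big).
\end{equation}
The operator $F$ is bounded and sends $y_\rho$ to $\sum_{t\ge0}\rho_{t+1}^\top x_t$. By continuity it maps $\cH$ into $\cH$, satisfies $FZ=I$ on $\cH$, and satisfies $\beta(F^t\eta)=(R\eta)_t$.

Let $T$ be the adjoint of $F$ on $\cH$. Then
\[
\|\xi\|^2=\langle FZ\xi,\xi\rangle=\langle Z\xi,T\xi\rangle\le\|\xi\|\,\|T\xi\| ,
\]
so $\|T\xi\|\ge\|\xi\|$. Next, apply \eqref{eq:fading} to the bounded sequence $u_t=\E[x_t\xi]$. It gives
\[
\langle CT\xi,T\xi\rangle=\sum_i\langle Fy_i,\xi\rangle^2\le\sum_i\langle y_i,\xi\rangle^2=\langle C\xi,\xi\rangle .
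\]
Consequently,
\begin{equation}\label{eq:expand}
[T\xi,T\xi]_\lambda\ge[\xi,\xi]_\lambda\qquad\text{for all }\lambda\ge0 .
\end{equation}
Take $\lambda>\lambda_{m+1}$ that is not an eigenvalue of $C$. Let $V$ be the orthogonal complement in $\cH$ of the subspace given by Lemma~\ref{lem:fix}. Then $\dim V\le m$ and $FV\subset V$. By Lemma~\ref{lem:dual}, any basis of $V$ has error at most $\lambda$.

\textbf{Step 3: realizing $V$ by a recurrence.}
Split $V=V_1\oplus V_2$ into $F$-invariant subspaces whose eigenvalues have modulus less than one and at least one, respectively.

Let the column vector $h$ list a basis of $V_1$. Write $Fh=Ah$, and let $B$ have rows $\beta(h_j)^\top$. Equation \eqref{eq:F} becomes $h=Bx_0+AZh$. Since $A$ is stable, iteration gives \eqref{eq:state}.

For $\eta\in V_2$, the sequence $\beta(F^t\eta)$ is an exponential polynomial in $t$ whose bases have modulus at least one. It equals $R\eta\in\ell^2$, so it is zero. Hence $F=Z^{-1}$ on $V_2$, and the complexification of $V_2$ has a basis of eigenvectors $\eta=aZ\eta$ with $|a|=1$. We choose this basis closed under conjugation.

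Let $P_a$ be the orthogonal projection onto $\ker(I-aZ)$. Since $P_ax_t=a^{-t}P_ax_0$, its range is spanned by the coordinates of $P_ax_0$. So $\eta=v^\top P_ax_0$ for some $v\in\mathbb C^d$, and $v$ can be taken real when $\eta$ is real. By the spectral theorem, $(1-r)\sum_t(raZ)^t\to P_a$ strongly as $r\uparrow1$. Therefore
\[
\eta=\lim_{r\uparrow1}\ (1-r)\sum_{t\ge0}(ra)^t\,v^\top x_t ,
\]
which is a limit of stable one-dimensional recurrences. Taking real and imaginary parts, we conclude that a basis of $V$ is an $L^2$ limit of states of stable real SSMs of dimension $\dim V$.

\textbf{Step 4: diagonal models.}
The state \eqref{eq:state} depends continuously on a stable $A$, and real matrices with distinct nonzero eigenvalues are dense. So the approximating SSMs can be taken diagonal. Their states converge to a basis of $V$. Hence the projections onto their spans converge in norm, and so do the errors. Adding states if $\dim V<m$, and letting $\lambda\downarrow\lambda_{m+1}$, proves the identity.

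\textbf{The converse.}
For white noise of unit variance, the form on $H^2$ is $\sum_t(\lambda-g_t)|u_t|^2$. Fix $s$ with $g_s>0$. Let $S=\{t:g_t\ge g_s\}$ and $m=|S|<\infty$. Since $g_t\to0$, the largest value of $g$ outside $S$ is attained, say at $j$. Then $\lambda_{m+1}=g_j<\lambda_m$.

If the identity holds, Lemma~\ref{lem:scalar} gives a monic $q$ of degree $m$ such that $qH^2$ is nonnegative at level $g_j$ and contains $z^j$. This forces $q=z^m$. Nonnegativity then gives $g_t\le g_j$ for $t\ge m$, so $S=\{0,\dots,m-1\}$. Since this holds for every $s$ with $g_s>0$, the profile is nonincreasing.
\end{proof}

\section{Proofs of Theorem~\ref{thm:roots} and Corollary~\ref{cor}}\label{app:roots}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:scalar}(b) give an optimal SSM.

Now let $\lambda=\lambda_{m+1}$ be positive and simple, and drop the subscript from the form. The vectors that are orthogonal to all of $H^2$ in this form are exactly the multiples of $U$. By Lemma~\ref{lem:scalar}(c), the polynomial $q$ of any optimal SSM has degree $m$ and divides $U$. It remains to show that $U/q$ has no zero in the open disk. This determines $q$, and Lemma~\ref{lem:scalar}(a) shows that every SSM with this polynomial is optimal.

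Condition \eqref{eq:floor} holds with $\epsilon=\inf f$, so $T$ is defined without adding noise. Since $Fx_0=0$ and $Fx_t=x_{t-1}$ for $t\ge1$, the map \eqref{eq:iso} turns $T$ into multiplication by $z$. By \eqref{eq:expand}, the Hermitian form
\[
D(u,u')=[zu,zu']-[u,u']
\]
is positive semidefinite.

Suppose that $U=(z-a)u$ with $|a|<1$ and $u\in qH^2$. Then $zu=au+U$, so $D(u,u)=(|a|^2-1)[u,u]\le0$. Hence $D(u,u)=0$, and by Cauchy--Schwarz $D(u,u')=0$ for all $u'$. This says that $[u,u']=a[u,zu']$. Iterating gives
\[
[u,u']=a^n[u,z^nu']\longrightarrow0,
\]
because the form is bounded on $H^2$ and $\|z^nu'\|_{H^2}=\|u'\|_{H^2}$. So $u$ is a constant multiple of $U$, which contradicts $U=(z-a)u\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The left side is the trace of $(I-P)C(I-P)$. The $j$-th eigenvalue of this operator is at most $\min(\lambda_j,\lambda_{m+1})$. So the trace is at most $(m+1)\lambda_{m+1}+\sum_{j>m+1}\lambda_j$. Finally, $(m+1-k)\lambda_{m+1}\le\sum_{j=k+1}^{m+1}\lambda_j$.

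(b) This is the standard comparison of projection estimators with the minimax risk \citep{dlm}. Let $e\le\lambda_{m+1}$ be the approximation error of the task, and let $m'\le m$ be the dimension of the span of $h$. By Gaussianity, the population residual is independent of $h$. The mean of the inverse Wishart distribution then gives the expected excess risk $e+(\sigma^2+e)m'/(n-m'-1)$, which implies the upper bound.

For the lower bound, let $\xi_1,\dots,\xi_k$ be leading orthonormal eigenvectors of $C$ with $\lambda_k>0$. Put $\delta^2=\min(\lambda_k/k,\ \sigma^2/(4n))$. All targets $\delta\sum_{j\le k}\pm\xi_j$ belong to the family. Changing one sign changes the law of the sample by at most $1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. Assouad's lemma gives risk at least $k\delta^2/2$. This is at least $m\sigma^2/(8n)$ for $k=m$, and at least $\lambda_{m+1}/8$ for $k=m+1$.
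\end{proof}

\section{Proofs of Theorem~\ref{thm:time} and Proposition~\ref{prop:ou}}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We work on $\mathcal K$. The operator $C$ has rank at most $L$, and its norm is bounded uniformly in $L$. For $n\ge1$,
\[
\Tr(C^nZ^{-k})=\Tr\big((G_LT_L(f))^{n-1}G_LT_L(fe^{ik\omega})\big).
\]
By \eqref{eq:kms} and polynomial approximation, every continuous $\psi$ with $\psi(0)=0$ satisfies
\begin{equation}\label{eq:limit}
\frac1L\Tr\big(\psi(C)Z^{-k}\big)\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi\int_0^1\psi\big(g(s)f(\omega)\big)e^{ik\omega}\,ds\,d\omega .
\end{equation}
Call $\lambda'>0$ \emph{regular} if $\{gf=\lambda'\}$ has measure zero. All but countably many levels are regular. For such a level, let $\Pi$ be the spectral projection of $C$ onto $(\lambda',\infty)$. The case $k=0$ of \eqref{eq:limit} shows that $\Pi$ can be approximated by continuous functions of $C$, with an error in trace norm that is an arbitrarily small multiple of $L$. So \eqref{eq:limit} also holds for the indicator of $(\lambda',\infty)$. Taking $\lambda'=\lambda$ and $k=0$, and using Theorem~\ref{thm:roots}, proves the first claim.

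Call a bounded sequence of operators $X_L$ of rank $O(L)$ \emph{slow} if $\|ZX_L-X_LZ\|_{\rm HS}=o(\sqrt L)$. Sums, products and adjoints of slow sequences are slow. By polynomial approximation, so is $\psi(X_L)$ when $X_L$ is slow and self-adjoint and $\psi$ is continuous with $\psi(0)=0$.

Because $g$ is monotone, $ZCZ^{-1}-C$ has trace norm at most $2g(0)\E x_0^2$. So $C$ is slow, and by the approximation above, $\Pi$ is slow.

Let $P$ project onto the span of the states of the given SSM. This span is $F$-invariant, since $Fh=Ah$. By \eqref{eq:F}, $F$ extends to $\mathcal K$ as $Z^{-1}$ plus a rank-one operator that does not depend on $L$. It follows that
\begin{equation}\label{eq:moments}
\sum_ja_j^k=\Tr(F^kP)=\Tr(Z^{-k}P)+O_k(1).
\end{equation}
It also follows that $(I-P)Z^{-1}P$ has rank at most one. Since $Z$ is unitary and $P$ has finite rank, $\|(I-P)ZP\|_{\rm HS}=\|(I-P)Z^{-1}P\|_{\rm HS}\le1$. So $P$ is slow.

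Fix a regular $\lambda'>\lambda$. From $\lambda'\Pi\preceq C$ we get $\lambda'\|(I-P)\Pi\|^2\le\cE(h)$. Hence $\Pi P\Pi\succeq c\,\Pi$ for a constant $c>0$ and all large $L$. Choose a continuous $\psi$ with $\psi(0)=0$ and $\psi(s)=s^{-1/2}$ on $[c,1]$, and put $Y=P\psi(\Pi P\Pi)$. Then $Y$ is slow and $Y^*Y=\Pi$. Moreover, $YY^*$ is a projection below $P$ with the same rank as $\Pi$. We have
\[
\Tr(Z^{-k}YY^*)-\Tr(Z^{-k}Y^*Y)=\Tr\big((Z^{-k}Y-YZ^{-k})Y^*\big)=o(L),
\]
and therefore
\[
\big|\Tr(Z^{-k}P)-\Tr(Z^{-k}\Pi)\big|\le\operatorname{rank}P-\operatorname{rank}\Pi+o(L).
\]
Divide by $L$, let $L\to\infty$, and then let $\lambda'\downarrow\lambda$. Together with \eqref{eq:limit} and \eqref{eq:moments}, this proves the convergence of moments.

Finally, let $\mu$ be a weak limit point of $\frac1L\sum_j\delta_{a_j}$. Sweep its mass in the open disk onto the circle using the Poisson kernel. This preserves the moments $\int z^kd\mu$, so the swept measure is $\tau\,d\omega/2\pi$. Any mass in the open disk would give positive mass to every arc. If $\tau$ vanishes on an interval, there is no such mass, and $\mu=\tau\,d\omega/2\pi$.
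\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ou}]
The inverse of $K=(\varphi^{|s-t|})_{s,t<L}$ is tridiagonal with negative off-diagonal entries, and it commutes with reversal of the coordinates. By Sturm's oscillation theorem, $\lambda=\lambda_{m+1}$ is simple and its eigenvector $v$ has $m$ sign changes. Hence $v_{L-1}=(-1)^mv_0\ne0$.

Put $u_t=\sum_s\varphi^{|t-s|}v_s$ for $t\in\mathbb Z$, and scale $v$ so that $u_0=1$. Then $u_t=\lambda v_t$ for $0\le t<L$, and the two tails of $\sum_tu_tz^t$ are
\[
r_-(z)=\sum_{t<0}u_tz^t=\frac{\varphi}{z-\varphi},\qquad r_+(z)=\sum_{t\ge L}u_tz^t=\frac{(-1)^m\varphi z^L}{1-\varphi z}.
\]
Let $\hat f(z)=(1-\varphi^2)z/((z-\varphi)(1-\varphi z))$, so that $\hat f(e^{i\omega})=f(\omega)$. Write $v(z)=\sum_tv_tz^t$. On the unit circle, $\hat fv=r_-+U$ and $U=\lambda v+r_+$. Eliminating $v$ gives $(\hat f-\lambda)U=\lambda r_-+\hat fr_+$, that is,
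\[
\big[(1-\varphi^2)z-\lambda(z-\varphi)(1-\varphi z)\big](1-\varphi z)\,U(z)=\varphi\big[\lambda(1-\varphi z)^2+(-1)^m(1-\varphi^2)z^{L+1}\big].
\]
Since $\min f<\lambda<\max f$, both roots of the quadratic on the left lie on the unit circle. So $U$ and the right side have the same zeros in the open disk, and Theorem~\ref{thm:roots} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Identify vectors of length $L$ with polynomials of degree less than $L$, and put $H_\lambda=\lambda I-\Sigma$. An SSM with polynomial $q$ realizes the memory functions $(c^\top A^tB)_{t<L}$. Their Euclidean orthogonal complement is the set $M_q$ of multiples of $q$ of degree less than $L$. If we approximate a task $\rho$ by its Euclidean projection, the residual $e$ lies in $M_q$ and has $\|e\|_2\le1$. The loss is $e^\top\Sigma e$. Hence
\begin{equation}\label{eq:suff}
H_\lambda\succeq0\text{ on }M_q\quad\Longrightarrow\quad\cE(h)\le\lambda .
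\end{equation}

\begin{proof}[Proof of (a)]
Let $\lambda'>\lambda$ not be an eigenvalue of $\Sigma$. Since $H_{\lambda'}$ is Toeplitz, the map $u\mapsto zu$ preserves this form on polynomials of degree less than $L-1$. By Witt's extension theorem, it extends to a linear map of $\R^L$ that preserves the form. Lemma~\ref{lem:fix} gives a nonnegative invariant subspace $M$ of codimension at most $m$.

Let $q$ be a monic element of $M$ of least degree. Invariance gives $M_q\subset M$, and division with remainder gives $M=M_q$. So $\deg q\le m$.

A Toeplitz form evaluated at $u$ depends only on $|u|^2$ on the unit circle, and does so linearly. Replacing a root $a$ with $|a|>1$ by $1/\bar a$ multiplies $|q|^2$ on the circle by a positive constant. We may therefore assume that all roots lie in the closed disk. Multiplying by a power of $z$, we may also assume that $\deg q=m$. The real monic polynomials with these two properties form a compact set. Let $\lambda'\downarrow\lambda$, take a limit point, and apply \eqref{eq:suff} and \eqref{eq:pca}.
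\end{proof}

\begin{proof}[Proof of (b)]
Let $\theta_1,\dots,\theta_b\in(0,\pi)$ be the points of sign change. Choose the sign in
\[
p(\omega)=\pm\prod_{l=1}^b(\cos\omega-\cos\theta_l)
\]
so that $\nu=(\lambda-f)/p\ge0$. The function $\nu$ is even and not almost everywhere zero. It is bounded because $f$ is Lipschitz. Lemma~\ref{lem:quad} with $n=L+b$ gives
\begin{equation}\label{eq:diag}
u^*H_\lambda u=\frac1{2\pi}\int|u(e^{i\omega})|^2p(\omega)\nu(\omega)\,d\omega=\sum_{j=1}^{L+b}\gamma_j\,p(\omega_j)\,|u(e^{i\omega_j})|^2 .
\end{equation}
Take as eigenvalues the numbers $e^{i\omega_j}$ with $p(\omega_j)<0$, and let $N$ be their number. By \eqref{eq:diag}, $H_\lambda\succeq0$ on the polynomials that vanish at these points.

The polynomials that vanish at all the other nodes form a space of dimension at least $N-b$, on which $H_\lambda$ is negative definite. Since $H_\lambda$ has at most $m$ negative eigenvalues, $N\le m+b$. If we prescribe the node $0$, uniqueness makes the nodes symmetric under $\omega\mapsto-\omega$. The eigenvalues then define a real diagonal SSM, and \eqref{eq:suff} applies.

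If $b=1$, prescribe the node $\theta_1$ instead. Its term in \eqref{eq:diag} vanishes. The values at the remaining $L$ nodes are coordinates on $\mathbb C^L$, so Sylvester's law of inertia gives $N\le m$. Since $H_\lambda$ is singular, $p$ must vanish at one of these $L$ nodes, which can only be $-\theta_1$. The reflected quadrature therefore also contains $\theta_1$, and uniqueness again makes the nodes symmetric. Finally, \eqref{eq:suff} gives $\cE(h)\le\lambda$. As $H_\lambda$ has rank $L-1$, the eigenvalue $\lambda$ is simple, and in fact $N=m$.
\end{proof}

\begin{proof}[Proof of (c)]
Here $b=1$ and $c_1\le\nu\le c_2$. Put $n=L+1$. Let $E$ be the square matrix with columns $(e^{it\omega_j})_{t<n}$, and let $\Gamma=\mathrm{diag}(\gamma_j)$. Since $E\Gamma E^*=T_n(\nu)$, the spectrum of $\Gamma^{1/2}E^*E\,\Gamma^{1/2}$ lies in $[c_1,c_2]$. So do its diagonal entries $n\gamma_j$. Hence the spectrum of $E^*E$ lies in $[n/r,nr]$.

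Keep the $m$ chosen columns of $E$ and delete the last row, which then has squared norm $m$. The resulting matrix $E_0$ has squared singular values in $[n/r-m,\,nr]\subset[n/(2r),\,nr]$. The Gram matrix of the states is $E_0^*\Sigma E_0$, and $(\min f)I\preceq\Sigma\preceq(\max f)I$. This proves the bound.
\end{proof}

\textbf{The sharpness example.}
For $f(\omega)=1+\cos((L-1)\omega)$, the matrix $\Sigma$ is the identity with $\frac12$ added in its two off-diagonal corners. Suppose that an SSM with zero real part has at most $L-2$ states. Then $q(0)\ne0$ and $\deg q\le L-2$, so some real $u\in M_q$ has $u_0=u_{L-1}=1$. The variable $\xi=\sum_t(\Sigma^{-1}u)_tx_t$ is orthogonal to the state. By Lemma~\ref{lem:dual},
\[
\cE(h)\ge\frac{\|u\|_2^2}{u^\top\Sigma^{-1}u}=\frac{\|u\|_2^2}{\|u\|_2^2-2/3}>1=\lambda_2 .
\]

\end{document}
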